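# Facets versus Enumeration in Argumentation: A Dichotomy at the Moon–Moser Bound under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A facet of an abstract argumentation framework is an argument that lies in some extensions but not in all of them. Facets were proposed as a cheaper alternative to enumerating extensions, and the theoretical case for them rests on complexity classes. We ask whether it carries over to worst-case running time. A framework with $n$ arguments can have up to $3^{n/3}\approx1.44225^n$ stable, preferred, semi-stable or stage extensions. We compute all facets in time $O(1.425^n)$ under admissible, complete and stable semantics. With bounded-error randomization, we achieve $O(1.433^n)$ under preferred and $O(1.442^n)$ under semi-stable semantics. The algorithms use exponential space. Stage semantics is the exception: unless the randomized Strong Exponential Time Hypothesis (SETH) fails, not even one stage facet can be decided in time $O(c^n)$ with $c<3^{1/3}$. Behind this dichotomy is an extremal result. Preferred extensions have at most $2^{n/2+1}$ different ranges, whereas stage extensions can have $3^{n/3}$.

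## 1 Introduction

In abstract argumentation [6], a directed graph describes attacks among arguments, and a semantics selects the acceptable sets of arguments, called *extensions*. These are often too numerous to inspect. Fichte et al. [10] therefore suggest working with *facets*, the arguments on which the extensions disagree. They measure the significance of a decision by the share of facets that it resolves, and they place the associated problems in low levels of the polynomial hierarchy.

This classification leaves open whether facets are faster to obtain than a list of all extensions. Stable, preferred, semi-stable and stage extensions number at most $3^{n/3}$ [7], which is the Moon–Moser bound on maximal independent sets [20]. That is far below the $2^n$ steps of exhaustive search. The question is most pressing for the last three semantics, where deciding a facet is $\Sigma_2^P$-complete [10].

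The answer turns out to depend on *ranges*. The range of an extension consists of its members and the arguments they attack.

**Example 1.** Take $n/3$ disjoint triangles with mutual attacks. This framework has $3^{n/3}$ stable, preferred, semi-stable and stage extensions, and all of them have the same range. Now orient every triangle as a directed cycle. Only the empty set remains admissible. There are still $3^{n/3}$ stage extensions, and their ranges are pairwise different.

We show that admissibility forces ranges to coincide whenever there are close to $3^{n/3}$ preferred extensions, and that algorithms can exploit this. Conversely, $O(\sqrt n)$ further arguments suffice to hide a hard satisfiability problem in the ranges of the directed triangles.

**Theorem 2.** *Assume randomized SETH. Let $\sigma$ be the conflict-free, naive, admissible, complete, stable, preferred, semi-stable or stage semantics. The $\sigma$-facets can be computed with bounded error in time $O(c^n)$ for some $c<3^{1/3}$ if and only if $\sigma$ is not the stage semantics.*

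**Contributions.** Table 1 summarizes the bounds.

1. We pass the bound $3^{n/3}$ for all semantics other than stage. This part is unconditional. For stable, preferred and semi-stable semantics, the same time suffices to compute all significance scores and to count the extensions.
2. We prove that preferred extensions have at most $2^{n/2+1}$ ranges, and that these ranges can be sampled.
3. Under SETH, we prove a lower bound for stage facets whose base matches the largest possible number of extensions. It holds even for coarse approximations of the number of facets. For preferred and semi-stable facets we obtain the base $3^{1/6}$.

The gains in the base are small, especially for semi-stable semantics. They determine on which side of $3^{1/3}$ each semantics lies, and we claim no practical speed-up.

| Semantics | Time for all facets | Bases excluded by SETH |
|---|---|---|
| conflict-free, naive | polynomial [10] | |
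| admissible, complete, stable | $O(1.425^n)$, T10 | |
| preferred | $O(1.433^n)$, randomized, T14 | $c<3^{1/6}$, T23 |
| semi-stable | $O(1.442^n)$, randomized, T18 | $c<3^{1/6}$, T23 |
| stage | $O(1.674^n)$, T18 | $c<3^{1/3}$, T22 |

*Table 1: Overview of the results. "T" refers to a theorem. The lower bounds hold for deciding a single facet. Together, the rows prove Theorem 2.*

**Related Work.** The classical complexity of argumentation is surveyed in [9]. Closest to our algorithms is the work of Gaspers and Li [14], who enumerate preferred extensions in time $O^*(3^{n/3})$, and faster if not too many arguments take part in mutual attacks. We know of no better bound for preferred facets in general frameworks. For semi-stable and stage facets, we know of no earlier bound below the $O^*(2^n)$ of dynamic programming over subsets. Maximal independent sets, which are the stable extensions of symmetric frameworks without self-attacks, can be counted in time $O(1.3642^n)$ [13].

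We use several known ideas. Switching from branching to dynamic programming is a standard technique [11]. Our sampling lemma is in the spirit of the satisfiability coding lemma [22]. To compare ranges, we adapt the covering families of [12, 21] to inputs in which large sets are rare. The unweighted case of that step corresponds to known bounds for orthogonal vectors in low dimension [1, 8]. The encoding of groups of bits by ternary variables follows [19].

## 2 Preliminaries

**Running Times.** The notation $O^*$ hides polynomial factors. Randomized algorithms err with probability at most $1/3$. By *SETH* we mean the randomized form of the hypothesis of [16]: for every $\delta>0$ there is a $k$ such that $k$-SAT on $m$ variables has no randomized $O(2^{(1-\delta)m})$-time algorithm.

The *sparsification lemma* [17, 4] states the following for all $k$ and $\delta>0$. A $k$-CNF on $m$ variables can be rewritten in time $O^*(2^{\delta m})$ as a disjunction of at most $2^{\delta m}$ $k$-CNFs on the same variables. In each of them, every variable occurs a number of times bounded in terms of $k$ and $\delta$.

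We write $H(z)$ for the binary entropy and $\mathrm{KL}(z\|p)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}$, both with natural logarithms.

**Abstract Argumentation.** A *framework* is a directed graph $F=(A,R)$ with $n=|A|$ arguments. Self-attacks are allowed. Let $G$ be the underlying simple graph. We write $N(S)$ for the set of neighbours of members of $S$ in $G$, and $N[S]=S\cup N(S)$. The *undecided set* $U(S)$ is the complement of the range of $S$.

A set is *conflict-free* if there is no attack within it, and *admissible* if it also attacks all of its attackers. The other semantics are as follows.

- *Naive* and *preferred* extensions are the inclusion-maximal conflict-free and admissible sets, respectively.
- *Stage* and *semi-stable* extensions are the sets with inclusion-minimal $U(S)$ among the conflict-free and admissible sets, respectively.
- *Stable* extensions are the conflict-free sets with $U(S)=\emptyset$.
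- *Complete* extensions are the admissible sets that contain every argument all of whose attackers they attack.

An admissible set $S$ attacks all of $N(S)$. So every argument is *in* (in $S$), *out* (in $N(S)$) or *undecided*, and no undecided argument has a neighbour in $S$.

For a decision $\ell\in\{a,\bar a\}$, let $\mathcal F^\ell_\sigma$ be the set of facets of the $\sigma$-extensions that contain or omit $a$, respectively. If $a$ belongs to the set $\mathcal F_\sigma$ of all facets, the *significance* of $\ell$ is $1-|\mathcal F^\ell_\sigma|/|\mathcal F_\sigma|$ [10].

The following facts are known; see [14] for the first and [2] for the second.

**Lemma 3.**

1. *Every conflict-free set $J$ has a largest admissible subset $\mathrm{core}(J)$, computable in polynomial time. If $S\subseteq J$ is preferred, then $S=\mathrm{core}(J)$.*
2. *An admissible set $S$ is preferred iff the induced framework $F[U(S)]$ has no non-empty admissible set.*
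3. *Semi-stable extensions are preferred, and stage extensions are naive.*

*Proof.* (1) Admissible subsets of $J$ are closed under unions. The largest one is found by repeatedly deleting undefended members.

(2) For $S'$ disjoint from $S$, the set $S\cup S'$ is admissible iff $S'\subseteq U(S)$ and $S'$ is admissible in $F[U(S)]$. This holds because $S$ attacks all of $N(S)$ and nothing in $U(S)$.

(3) Passing to a larger conflict-free set strictly shrinks the undecided set. ∎

## 3 Computing Facets

For $P,Q\subseteq A$, let $\#_\sigma(P,Q)$ be the number of $\sigma$-extensions that contain $P$ and avoid $Q$.

**Remark 4.** All facets and significance scores are determined by which of the $O(n^2)$ numbers $\#_\sigma(P,Q)$ with $|P|+|Q|\le2$ are positive.

Whether an admissible set is stable, preferred or semi-stable depends only on its undecided set. We therefore tabulate admissible sets by their undecided sets (Sections 3.1 and 3.2), and then select the relevant entries (Sections 3.3 and 3.4).

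### 3.1 Branching to Paths, Cycles and Triangles

**Definition 5.** The nodes of the *branching tree* are labelled with candidate sets $C\subseteq A$. The root holds all arguments that do not attack themselves. A node is a leaf if $G[C]$ has maximum degree at most two. Otherwise its *pivot* $v$ is the first vertex of maximum degree in $G[C]$, and it has two children. *Dropping* $v$ leads to $C\setminus\{v\}$, and *keeping* $v$ leads to $C\setminus N(v)$.

A kept pivot stays in the candidate set as an isolated vertex. An admissible set $S\subseteq C$ survives keeping if $v$ is in, and it survives dropping if $v$ is out. If $v$ is undecided, it survives both.

At a leaf, we put $D=A\setminus C$. The *triangles* are the components of $G[C]$ that are triangles, and $B$ is the rest of $C$. We treat $B$ first.

**Lemma 6.** *In a triangle-free graph of maximum degree at most two, one can sample in polynomial time an independent set $J$ with the following property. Every independent set $S$ satisfies $\Pr[S\subseteq J]\ge2^{-m/2}$, where $m$ is the number of non-isolated vertices in $N[S]$.*

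*Proof.* Isolated vertices can always be added to $J$. So it suffices to prove the bound with $m=|N[S]|$, which we do by induction on the number of vertices.

We draw a non-empty independent set $I$ in one component, add it to $J$, delete $N[I]$ and recurse. Say that $I$ *fits* if $I\cap N(S)=\emptyset$. In that case $S\setminus I$ survives, and its closed neighbourhood in the remaining graph lies in $N[S]\setminus N[I]$. Define the *gain* as $\sqrt2^{\,|N[I]\cap N[S]|}$ if $I$ fits, and as $0$ otherwise. The induction step follows if the expected gain is at least $1$. This is clear if $S$ misses the component or the component is a single vertex. Three cases remain.

(I.) The component is a path on two or three vertices, or a $4$-cycle. Choose one of its two colour classes uniformly. One of them contains all vertices of $S$ in the component and has gain at least $2$.

(II.) The component is a path beginning with $a,b,c,d$. Choose $\{a\}$, $\{b\}$ or $\{a,c\}$ with probabilities $1/2$, $3/8$ and $1/8$. If $S$ contains none of $a,b,c,d$, all three sets fit. If the first of these vertices in $S$ is $a$, $b$, $c$ or $d$, the expected gain is at least
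$$\tfrac12\cdot2,\qquad \tfrac38\cdot2\sqrt2,\qquad \tfrac12\sqrt2+\tfrac18\cdot2\sqrt2,\qquad \tfrac12+\tfrac38\sqrt2,$$
respectively. Each of these values is at least $1$.

(III.) The component is a cycle of length at least five, numbered cyclically. Choose $v$ uniformly. Let $I=\{v\}$ with probability $11/12$, and $I=\{v,v+3\}$ otherwise. Let $s$ and $s+g$ be consecutive members of $S$ on the cycle, possibly the same vertex. Summed over $v=s,\dots,s+g-1$, the gains are at least as follows.

| | $g=2$ | $g=3$ | $g=4$ | $g\ge5$ |
|---|---|---|---|---|
| $I=\{v\}$ | $2\sqrt2$ | $2\sqrt2$ | $2\sqrt2+2$ | $4\sqrt2+g-5$ |
| $I=\{v,v+3\}$ | $0$ | $4\sqrt2$ | $0$ | $g-6$ |

In each column, the average with weights $11/12$ and $1/12$ is at least $g$. The gaps $g$ sum to the length of the cycle, so the expected gain is at least $1$. ∎

For different maximal independent sets $S$, the events $S\subseteq J$ are disjoint. Hence, if $G[B]$ has $m$ non-isolated vertices, it has at most $2^{m/2}$ maximal independent sets, in line with [15]. Maximal independent sets can be listed with polynomial delay [18].

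Next, we show that the choices inside the triangles do not affect the undecided set once the out arguments in $D$ are known.

**Definition 7.** Fix a leaf, a set $Y\subseteq D$ and an independent set $J\subseteq B$.

- A candidate is *enabled* if it has no neighbour in $D\setminus Y$.
- An *option* of a triangle is an enabled member that attacks both other members.
- $J_Y$ is the largest set of enabled members of $J$ that attacks all of its attackers in $C$. It exists and is computed as in Lemma 3(1).
- A *completion* of $(J,Y)$ consists of $J_Y$ and one option from every triangle that has one.
- $U(J,Y)$ is the union of $D\setminus Y$, $B\setminus N[J_Y]$ and the triangles without options.

**Lemma 8.**

1. *A completion of $(J,Y)$ that attacks all of $Y$ is admissible and has undecided set $U(J,Y)$.*
2. *Let $S\subseteq C$ be preferred, $S\cap B\subseteq J$ and $Y=D\cap N(S)$. Then $S$ is such a completion.*

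*Proof.* (1) A completion is conflict-free and attacks its attackers in $C$. Its neighbours in $D$ lie in $Y$ and are attacked by assumption. So it is admissible. The complement of its closed neighbourhood is $U(J,Y)$.

(2) The members of $S$ are enabled, and $S$ attacks $Y$. A neighbour of $S$ in $C$ is attacked by a member of $S$ from its own component of $G[C]$. Hence $S\cap B\subseteq J_Y$, and every member of $S$ in a triangle is an option. So $S$ is contained in a completion. That completion attacks $Y$ and is admissible by (1). By maximality it equals $S$. ∎

### 3.2 Admissible, Complete and Stable Semantics

**Lemma 9.** *Every framework has a family $\mathcal A$ of admissible sets, including all preferred extensions, with the following property. Given $P$ and $Q$, one can compute in deterministic time $O(1.425^n)$ all non-zero entries of the table*
$$\tau_{P,Q}(U)=|\{S\in\mathcal A: U(S)=U,\ P\subseteq S,\ Q\cap S=\emptyset\}|.$$

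*Proof.* An admissible set $S$ *belongs* to a leaf if $S\subseteq C$ and all pivots dropped on the way lie in $N(S)$. It belongs to exactly one leaf, which is reached by dropping precisely the pivots that are out.

Consider a leaf with $t$ triangles and $k$ kept pivots, and put $d=|D|$. Then $G[B]$ has at most $2^{(n-d-k-3t)/2}$ maximal independent sets.

If $t\le d$, we list the maximal independent sets of $G[C]$. We put into $\mathcal A$ those of their cores that belong to the leaf, removing duplicates. By Lemma 3(1), this covers all preferred extensions that belong to the leaf.

If $t>d$, we go through all $Y\subseteq D$ that contain the dropped pivots. For each $Y$, we list the distinct sets $J_Y$ arising from maximal independent sets $J$ of $G[B]$. Their completions that attack all of $Y$ form the contribution of this leaf to $\mathcal A$. By Lemma 8, these sets are admissible, belong to the leaf and include all preferred extensions that belong to it. No set arises twice, since it determines $Y$ and $J_Y$.

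We count these completions without listing them. A dynamic program processes the triangles in turn, respecting $P$ and $Q$. Its state is the subset of $Y$ attacked so far. Summed over all $Y$, there are at most $3^d$ states.

Put $\lambda=1.4248$ and $y=3^{1/30}/\lambda<0.7281$. We have $3^{29/90}<\lambda$ and $\min(t,d)\le(29t+d)/30$. Up to a polynomial factor, the leaf therefore costs
$$2^{(n-d-k-3t)/2}\,3^{\min(t,d)}\le\lambda^n\cdot y^d\lambda^{-k}.$$
The quantity $y^d\lambda^{-k}$ is defined at every node and is at most $1$ at the root. Dropping multiplies it by $y$, and keeping by at most $y^3/\lambda$. Since $y+y^3/\lambda<1$, its sum over all leaves is at most $1$. The total time is $O^*(\lambda^n)$. ∎

**Theorem 10.** *Under admissible, complete and stable semantics, all facets can be computed in deterministic time $O(1.425^n)$. The same bound holds for all admissible and stable significance scores, and for counting stable extensions.*

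*Proof.* Stable extensions are preferred, so $\#_{\rm stab}(P,Q)=\tau_{P,Q}(\emptyset)$. To decide whether an admissible set contains $P$ and avoids $Q$, add self-attacks to $Q$ and test whether $\tau_{P,\emptyset}$ has a non-zero entry. Now apply Remark 4. The polynomial overhead is absorbed, since $\lambda<1.425$.

The complete facets are the arguments that lie in an admissible set but not in the least complete extension. The latter is computable in polynomial time [6, 9]. ∎

### 3.3 Preferred Semantics

Testing every table entry with Lemma 3(2) would be too slow, because large undecided sets are expensive to test. The next lemma, which is the core of our upper bounds, shows that few large ones need testing.

**Lemma 11.** *There are two polynomial-time randomized procedures that output subsets of $A$ and have the following property. Let $S$ be preferred, let $u=|U(S)|$, and let $f_i$ be the probability that procedure $i$ outputs $U(S)$. Then*
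$$f_1\ge3^{-(n-u)/3}\qquad\text{and}\qquad\max(f_1,f_2)\ge2^{-n/2}\cdot1.394^{\,u}.$$

*Proof.* Both procedures walk down the branching tree. The first pays for the choices in the triangles. The second avoids this cost, but pays for guessing which arguments of $D$ are out. We bound a weighted geometric mean of their success probabilities. The parameters depend on the degree of the pivot.

| Degree | $p$ | $r_{\rm in}$ | $r_{\rm out}$ | $r_{\rm und}$ |
|---|---|---|---|---|
| $3$ | 0.26 | 0.13 | 0.32 | 0.55 |
| $\ge4$ | 0.20 | 0.03 | 0.09 | 0.88 |

*Procedure 1* keeps each pivot with probability $p$ and drops it otherwise. At the leaf, it samples $J\subseteq B$ by Lemma 6 and adds a uniformly chosen member of each triangle. It outputs the undecided set of the core of the result.

*Procedure 2* guesses the status of every argument that enters $D$. To *mark* an argument means to guess "out" with probability $0.005$ and "undecided" otherwise. The procedure first marks all self-attacking arguments. At each pivot it makes one of three guesses.

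- With probability $r_{\rm in}$ it guesses "in". It keeps the pivot and declares the removed neighbours out.
- With probability $r_{\rm out}$ it guesses "out" and drops the pivot.
- With probability $r_{\rm und}$ it guesses "undecided". It then keeps the pivot with probability $p$, marking the removed neighbours, and drops it otherwise.

At the leaf, let $Y$ be the set of arguments declared or guessed to be out. The procedure samples $J$ by Lemma 6 and outputs $U(J,Y)$.

Fix $S$. For a node $C\supseteq S$, let $f_i(C)$ be the success probability from that node on. For Procedure 2, we assume here that all guesses so far are correct. Put
$$\Psi(C)=0.946\ln f_1(C)+0.054\ln f_2(C).$$
Let $\omega=\ln\sqrt2>0.34657$. Give weight $0$ to the isolated vertices of $G[C]$, and weight $\omega$ to all other vertices that are in or out. An undecided vertex of degree $j$ in $G[C]$ gets weight $w_j$, where
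$$w_0=0,\qquad w_1=0.0062,\qquad w_2=0.0108,\qquad w_j=0.0143\quad(j\ge3).$$
Let $\Phi(C)$ be the total weight. Deleting vertices never increases the weight of a remaining vertex.

**Claim 12.** *$\Psi(C)\ge-\Phi(C)$ for every node $C\supseteq S$.*

*Proof of Claim.* Let $C$ be a leaf. Suppose that $S$ meets $t$ triangles and that $m$ non-isolated vertices of $G[B]$ are in or out. Lemmas 3(1), 6 and 8 give $f_1(C)\ge2^{-m/2}3^{-t}$ and $f_2(C)\ge2^{-m/2}$. As $0.946\ln3<3\omega$, we get $\Psi(C)\ge-(m+3t)\omega\ge-\Phi(C)$.

At an inner node, we assume the claim for the children that contain $S$, and distinguish the status of the pivot.

(I.) The pivot is in. Keeping it lowers $\Phi$ by at least $4\omega>1.386$ if its degree is three, and by at least $5\omega>1.732$ otherwise. The loss in $\Psi$ is at most $-0.946\ln p-0.054\ln r_{\rm in}$. This is below $1.385$ and $1.712$, respectively.

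(II.) The pivot is out. Dropping it lowers $\Phi$ by at least $\omega$. The loss in $\Psi$ is at most $-0.946\ln(1-p)-0.054\ln r_{\rm out}$. This is below $0.3464$ for both rows of parameters.

(III.) The pivot is undecided. Both children contain $S$. Let $C'$ be the child that keeps the pivot and $C''$ the one that drops it. Let $\pi$ be the probability of marking all neighbours of the pivot in $C$ correctly. Concavity of the logarithm gives
$$\Psi(C)\ge p\Psi(C')+(1-p)\Psi(C'')+0.054(\ln r_{\rm und}+p\ln\pi).$$
It thus suffices to prove
$$\Phi(C)-p\Phi(C')-(1-p)\Phi(C'')+0.054\,p\ln\pi\ \ge\ -0.054\ln r_{\rm und}.\tag{1}$$
We split the left side into contributions of single vertices.

- The pivot contributes $0.0143$.
- A neighbour that is out contributes at least $p(\omega+0.054\ln0.005)>0.06p$.
- An undecided neighbour of degree $j\ge1$ contributes $w_j-(1-p)w_{j-1}+0.054\,p\ln0.995$, which is positive.
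- All other vertices contribute at least $0$.

If the pivot has degree at least four, the right side of (1) is below $0.007$, and the pivot alone suffices. If it has degree three, then $j\le3$ for all its neighbours, and each of them contributes at least $0.0061$. The left side is then at least $0.0326$, while the right side is below $0.0323$. This proves the claim.

Marking a self-attacking argument correctly lowers $0.054\ln f_2$ by less than $\omega$ if the argument is out, and by less than $0.0143$ if it is undecided. Applying the claim at the root gives
$$0.946\ln f_1+0.054\ln f_2\ge-(n-u)\omega-0.0143u\ge-n\omega+u\ln1.394.$$
This proves the second bound of the lemma.

For the first bound, let $m(C)$ count the non-isolated vertices of $G[C]$ that are in or out. The same induction shows $f_1(C)\ge3^{-m(C)/3}$. At a leaf we use $\sqrt2<3^{1/3}$. In case (I.) we use $0.26>3^{-4/3}$ and $0.2>3^{-5/3}$. In case (II.) we use $1-p\ge0.74>3^{-1/3}$. Case (III.) loses nothing. ∎

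Summing the output probabilities of both procedures yields the extremal result.

**Corollary 13.** *If $\mathcal U$ is the family of undecided sets of preferred extensions, then $\sum_{U\in\mathcal U}1.394^{|U|}\le2^{n/2+1}$. In particular, the preferred extensions have at most $2^{n/2+1}$ different ranges.*

**Theorem 14.** *Under preferred semantics, all facets, all significance scores and the number of extensions can be computed in randomized time $O(1.433^n)$.*

*Proof.* For $u=0,\dots,n$, put
$$M_u=\min\{2^{n/2}\,1.394^{-u},\ 3^{(n-u)/3}\}\ge1.$$
Run each procedure of Lemma 11 $\lceil2nM_u\rceil$ times. Retain the outputs $U$ with $|U|=u$ and $\tau_{\emptyset,\emptyset}(U)>0$. Let $\mathcal L$ be the family of all retained sets.

Every member of $\mathcal L$ is the undecided set of an admissible set. With probability at least $1-2^ne^{-2n}>2/3$, the family contains the undecided set of every preferred extension. Assume that it does.

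For each $U\in\mathcal L$, apply Lemma 9 to $F[U]$ and discard $U$ if $F[U]$ has a non-empty admissible set. By Lemma 3(2), summing $\tau_{P,Q}(U)$ over the remaining sets gives $\#_{\rm pref}(P,Q)$. Remark 4 now applies.

The tests for size $u$ take time $O^*(M_u\,1.425^u)$. We bound the minimum in $M_u$ by the geometric mean with exponents $0.35$ and $0.65$. Since $1.394^{0.35}\,3^{0.65/3}>1.425$, we obtain
$$M_u\,1.425^u\le(2^{0.35/2}\,3^{0.65/3})^n<1.4325^n.\qquad∎$$

### 3.4 Semi-Stable and Stage Semantics

For these semantics we must find the minimal members of an exponentially large family. Comparing all pairs is too slow. The next lemma has very little overhead if large sets are as rare as in Corollary 13.

**Lemma 15.** *Let $(x,\rho)$ be $(1.394,\,1.0196)$ or $(1,\,1.16)$, and let $\varepsilon>0$. Suppose that a given family of subsets of $A$ has at most $Mx^{-u}$ members of each size $u$, where $M\ge1$. Then its inclusion-minimal members can be found in deterministic time $O(M(\rho+\varepsilon)^n)$.*

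*Proof.* We detect an inclusion $U'\subsetneq U$ through an intermediate set $V$ from a sparse covering family.

Split $A$ into $\lceil n/L\rceil$ blocks of size at most $L$, where $L$ is a large constant. The *profile* of a set lists the sizes of its intersections with the blocks. We treat separately each pair of distinct profiles in which the first is blockwise at most the second. There are $L^{O(n/L)}$ such pairs. For a fixed pair, let block $i$ have $a_i+b_i+c_i$ elements, of which $U'$ has $a_i$ and $U$ has $a_i+b_i$. Let $a,b,c$ be the sums of these numbers over all blocks.

For $\theta\in[0,1]$, put $s_i=\lfloor\theta b_i\rfloor$ and
$$\alpha_i=\binom{a_i+b_i}{a_i+s_i}\Big/\binom{b_i}{s_i},\qquad\beta_i=\binom{b_i+c_i}{s_i}\Big/\binom{b_i}{s_i}.$$
Both numbers are at least $1$. There is a family $\mathcal V_i$ of $(a_i+s_i)$-subsets of block $i$ with three properties:

- Whenever an $a_i$-subset is contained in an $(a_i+b_i)$-subset, some member of $\mathcal V_i$ lies between them.
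- Every $(a_i+b_i)$-subset contains at most $12L\alpha_i$ members.
- Every $a_i$-subset is contained in at most $12L\beta_i$ members.

To see this, include each $(a_i+s_i)$-subset independently with probability $\min\{1,2L/\binom{b_i}{s_i}\}$. The first property fails with probability at most $3^Le^{-2L}$. By Chernoff's bound, each of the others fails with probability at most $2^L2^{-12L}$. Since $L$ is constant, suitable families can be found by exhaustive search.

Let $V$ range over the unions of one member from each $\mathcal V_i$. For every $U'$ of the first profile, store all $V\supseteq U'$ in a dictionary. For every $U$ of the second profile, look up all $V\subseteq U$. Some look-up succeeds iff $U$ contains some $U'$. Up to a factor $L^{O(n/L)}\mathrm{poly}(n)$, the time is
$$Mx^{-a-b}\prod_i\alpha_i+Mx^{-a}\prod_i\beta_i.\tag{2}$$
Only $O(L^2)$ vectors $(s_i)$ arise as $\theta$ varies, and the algorithm uses the one that minimizes (2). It remains to bound this minimum.

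For $0<\gamma<1$, define
$$p=(x\rho)^{-1/\gamma},\qquad q=1-\rho^{-1/(1-\gamma)},\qquad T_1=(q/x)^{1-\gamma},\qquad T_2=(x(1-p))^\gamma.$$

**Claim 16.** *$T_1+T_2\ge1$ for all $\gamma\in(0,1)$.*

*Proof of Claim.* The function $h(y)=\ln(1-e^{-y})$ is concave. Hence so is $\gamma\mapsto\gamma h(\kappa/\gamma)$ for every $\kappa>0$. Thus $\ln T_1$ and $\ln T_2$ are concave in $\gamma$, and they extend continuously to $[0,1]$. For each $z\in[0,1]$, Jensen's inequality gives
$$\ln(T_1+T_2)\ge z\ln T_1+(1-z)\ln T_2+H(z).\tag{3}$$
For fixed $z$ the right side is concave in $\gamma$. So it is non-negative on an interval if it is non-negative at both ends. The tables below give lower bounds at the endpoints, together with the value of $z$ for the interval that starts there.

For $(x,\rho)=(1.394,\,1.0196)$:

| $\gamma$ | 0 | 0.2 | 0.4 | 0.52 | 0.56 | 0.7 | 1 |
|---|---|---|---|---|---|---|---|
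| $\ln T_1\ge$ | −4.284 | −3.251 | −2.268 | −1.7090 | −1.5291 | −0.931 | 0 |
| $\ln T_2\ge$ | 0 | 0.028 | −0.082 | −0.1968 | −0.2413 | −0.419 | −0.884 |
| $z$ | 0 | 0.08 | 0.16 | 0.2 | 0.24 | 0.5 | |
| $H(z)\ge$ | 0 | 0.2787 | 0.4396 | 0.5004 | 0.5510 | 0.6931 | |

For $(x,\rho)=(1,\,1.16)$:

| $\gamma$ | 0 | 0.4 | 0.6 | 1 |
|---|---|---|---|---|
| $\ln T_1\ge$ | −1.982 | −0.911 | −0.469 | 0 |
| $\ln T_2\ge$ | 0 | −0.469 | −0.911 | −1.982 |
| $z$ | 0.3 | 0.5 | 0.7 | |
| $H(z)\ge$ | 0.6108 | 0.6931 | 0.6108 | |

With these values, the right side of (3) is non-negative at both ends of every interval. This proves the claim.

Now take $\theta=T_1/(T_1+T_2)$ and define
$$E_1(\gamma)=-(a+b)\ln x-a\ln p+b\,\mathrm{KL}(\theta\|p),$$
$$E_2(\gamma)=-a\ln x-c\ln(1-q)+b\,\mathrm{KL}(\theta\|q).$$
For $m\le L$, $0\le y\le m$ and $|j-y|\le1$, we have $\ln\binom mj=mH(y/m)+O(\ln L)$. Moreover, $mH(y/m)\le-y\ln r-(m-y)\ln(1-r)$ for every $r\in(0,1)$. Apply these estimates to $\alpha_i$ with $r=p$, and to $\beta_i$ with $r=q$. They show that (2) is at most $M(e^{E_1}+e^{E_2})L^{O(n/L)}$, uniformly in $\gamma$.

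**Claim 17.** *For every $\delta>0$, some $\gamma\in(0,1)$ satisfies $\max(E_1,E_2)\le n(\ln\rho+\delta)$.*

*Proof of Claim.* The numbers $p^\gamma q^{1-\gamma}$ and $(1-p)^\gamma(1-q)^{1-\gamma}$ equal $T_1/(x^\gamma\rho)$ and $T_2/(x^\gamma\rho)$. By the choice of $\theta$,
$$\gamma\,\mathrm{KL}(\theta\|p)+(1-\gamma)\mathrm{KL}(\theta\|q)=\gamma\ln x+\ln\rho-\ln(T_1+T_2).$$
Together with Claim 16, this gives
$$\gamma E_1+(1-\gamma)E_2=n\ln\rho-b\ln(T_1+T_2)\le n\ln\rho.$$
So the two sets $\Gamma_j=\{\gamma:E_j(\gamma)\le n(\ln\rho+\delta)\}$ cover $(0,1)$. By continuity, they are closed in $(0,1)$. Since $E_1,E_2\ge-n\ln x$, the set $\Gamma_1$ contains all $\gamma$ close to $1$, and $\Gamma_2$ contains all $\gamma$ close to $0$. The interval is connected, so the two sets intersect. This proves the claim.

Choosing $\delta$ small and $L$ large completes the proof. ∎

**Theorem 18.** *All facets, all significance scores and the number of extensions can be computed in randomized time $O(1.442^n)$ under semi-stable semantics, and in deterministic time $O(1.674^n)$ under stage semantics.*

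*Proof.* Build the family $\mathcal L$ as in Theorem 14. It consists of undecided sets of admissible sets, and with probability above $2/3$ it includes those of all preferred extensions. In that case, by Lemma 3(3), its minimal members are exactly the undecided sets of the semi-stable extensions.

Every admissible set with such an undecided set is semi-stable, hence preferred, hence in $\mathcal A$. So summing $\tau_{P,Q}$ over the minimal members gives $\#_{\rm semi}(P,Q)$. Lemma 15 finds these members with $M=O(n2^{n/2})$ and $x=1.394$. The bound follows from $\sqrt2\cdot1.0196<1.44194$.

For stage semantics, list the at most $3^{n/3}$ naive sets [20, 18]. Apply Lemma 15 with $x=1$ to their undecided sets. By Lemma 3(3), this identifies all stage extensions. Finally, $3^{1/3}\cdot1.16<1.6731$. ∎

## 4 Lower Bounds

The usual translation from satisfiability spends one argument per clause [9]. SETH gives no fixed bound on the ratio of clauses to variables, so this translation yields no explicit base. We instead represent all clauses by $O(\sqrt n)$ arguments, and let the comparison of ranges find a violated one.

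**Definition 19.** A *ternary instance* with $t$ variables has the ground set $W=\{1,\dots,t\}\times\mathbb Z_3$ and a non-empty family of *nogoods*. An *assignment* is a subset of $W$ with exactly one element per variable. Each nogood is a non-empty proper subset of some assignment. A *solution* is an assignment that contains no nogood. The instance is *$K$-coloured* if it comes with a partition of the nogoods into at most $K$ classes of pairwise disjoint sets.

**Lemma 20.** *Assume SETH. For every $\eta\in(0,1)$ there is a $K$ such that solvability of $K$-coloured instances cannot be decided in randomized time $O(3^{(1-\eta)t})$.*

*Proof.* Suppose that for some $\eta$ such an algorithm exists for every $K$. Put $\delta=\eta/4$ and fix positive integers $g,h$ with $2^g\le3^h\le2^{(1+\delta)g}$.

Given a $k$-CNF on $m$ variables, with $m$ large, apply the sparsification lemma with $\delta$. Formulas with no clause or with an empty clause are decided directly. In each other formula, divide the variables into groups of at most $g$. Represent each group by $h$ ternary variables through a surjection onto its truth assignments. Then $3^t=O(2^{(1+\delta)m})$.

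A clause depends on at most $kh$ ternary variables. Its nogoods are the assignments of these variables that falsify it. Each nogood intersects a bounded number of others. Greedy colouring therefore gives a $K$-coloured instance, with $K$ depending only on $k$ and $\eta$.

Solve every instance $O(m)$ times and take the majority answer. This decides the $k$-CNF in time $O^*(2^{(\delta+(1-\eta)(1+\delta))m})\le O^*(2^{(1-\eta/2)m})$. As $k$ was arbitrary, SETH fails. ∎

The next lemma stores the nogoods in pairs of arguments.

**Lemma 21.** *From a $K$-coloured instance one can build in polynomial time a symmetric framework without self-attacks on $O(K\sqrt t)$ arguments, called selectors, and sets $Z_y\subseteq W$ for the selectors $y$, such that the following holds.*

1. *For every non-empty conflict-free set $I$ of selectors, $Z_I=\bigcap_{y\in I}Z_y$ contains a nogood.*
2. *Every nogood equals $Z_I$ for a conflict-free pair $I$ that attacks all other selectors.*

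*Proof.* A colour class has at most $3t$ nogoods. Place them in distinct cells of a square grid of side $\lceil\sqrt{3t}\rceil$, using one grid per class. The selectors are the non-empty rows and columns of these grids, and $Z_y$ is the union of the nogoods in $y$. Two distinct selectors attack each other unless they are the row and the column of an occupied cell.

A non-empty conflict-free set is thus a single selector or the pair of an occupied cell, which gives (1). The nogoods in one grid are disjoint, so the sets of a row and a column intersect exactly in the nogood of their common cell. That row attacks all other rows, and that column attacks all other columns. This gives (2). ∎

**Theorem 22.** *Assume SETH and let $c<3^{1/3}$. No randomized $O(c^n)$-time algorithm decides whether a given argument is a stage facet. Nor can such an algorithm distinguish frameworks with at least $n/4$ stage facets from those with at most $n^{0.51}$. Both statements hold for frameworks without self-attacks.*

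*Proof.* Fix $K$ and take a $K$-coloured instance. The arguments are the elements of $W$, the selectors and one further argument $s$. So $n=3t+O(\sqrt t)$. Besides the attacks among the selectors, we use the following ones.

- Each $(i,b)\in W$ attacks $(i,b+1)$.
- The argument $s$ and each selector attack each other.
- For a selector $y$ and $w\in W$, we let $y$ attack $w$ if $w\notin Z_y$, and $w$ attack $y$ otherwise.

A conflict-free set that contains a selector consists only of selectors. By Lemma 21, its undecided set contains a nogood, and every nogood is the undecided set of some such set.

A conflict-free set without selectors has at most one member in each directed triangle. Its undecided set therefore contains an assignment. Conversely, every assignment $X$ is the undecided set of
$$S_X=\{s\}\cup\{(i,b+1):(i,b)\in X\}.$$
Nogoods have fewer than $t$ elements. Hence the inclusion-minimal undecided sets are exactly the inclusion-minimal nogoods and the solutions.

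In particular, some stage extension consists only of selectors. If $X$ is a solution, then $S_X$ is a stage extension too, and all its $t+1$ members are facets. These include $s$. If there is no solution, every stage extension consists of selectors. Then $s$ is not a facet, and there are only $O(\sqrt t)$ facets.

For large $t$, an algorithm for either task would decide the instance in time $c^{3t+O(\sqrt t)}$. Since $c^3<3$ and $K$ was arbitrary, this contradicts Lemma 20. ∎

On the frameworks of this proof, the base $3^{1/3}$ is attained. They have $3^t+O(t)$ naive sets, and each can be checked in polynomial time.

Under admissibility, a directed triangle no longer offers a choice. We can still use one triple of arguments to choose a value and another triple to record it in the range.

**Theorem 23.** *Assume SETH and let $c<3^{1/6}$. Under preferred or semi-stable semantics, no randomized $O(c^n)$-time algorithm decides whether a given argument is a facet.*

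*Proof.* Both reductions use $W$, a copy $\tilde w$ of each $w\in W$, the selectors and an argument $s$. So $n=6t+O(\sqrt t)$. Every element of $W$ attacks itself, and the three copies for each variable attack one another. We write $\tilde X$ for the copy of an assignment $X$. By Lemma 20, it suffices to make $s$ a facet iff there is a solution.

*Semi-stable semantics.* The copy of $(i,b)$ attacks $(i,b')$ for both $b'\ne b$. Each selector $y$ attacks $W\setminus Z_y$, and is in mutual attack with $s$ and with all copies.

All attacks on arguments outside $W$ are mutual, so every conflict-free set is admissible. The sets containing a selector behave as in Theorem 22. Every other conflict-free set leaves an assignment undecided, and $U(\{s\}\cup\tilde X)=X$. The argument of Theorem 22 now applies unchanged.

*Preferred semantics.* Each copy $\tilde w$ attacks $w$, and each selector $y$ attacks $W\setminus Z_y$. Every element of $W$ attacks $s$ and all selectors.

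A copy can be added to any admissible set that has no copy for that variable. So every preferred extension contains $\tilde X$ for exactly one assignment $X$. An admissible proper superset of $\tilde X$ contains $s$ or a selector, and hence must attack all of $W$. Its set $I$ of selectors is then non-empty and satisfies $Z_I\subseteq X$.

If $X$ is a solution, Lemma 21(1) shows that $\tilde X$ is preferred, and it omits $s$. If $X$ contains a nogood, adding the pair from Lemma 21(2) to $\tilde X$ gives an admissible set. Every preferred extension containing $\tilde X$ is then a proper superset of $\tilde X$. It attacks all of $W$ and therefore contains $s$. Some assignment contains a nogood, so $s$ is a facet iff there is a solution. ∎

## 5 Conclusion

Assuming SETH, we determined for each of the eight semantics studied in [10] whether its facets can be computed exponentially faster than $3^{n/3}$. The outcome differs from the classification by complexity classes. Deciding a facet is $\Sigma_2^P$-complete under preferred, semi-stable and stage semantics alike. Yet for the first two, even counting all extensions is possible below the Moon–Moser bound, while under SETH a single stage facet cannot be decided below it.

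The exact bases remain open. For stage semantics, the natural question is whether time $3^{n/3+o(n)}$ always suffices. By the proof of Theorem 18, any further obstacle lies in finding the minimal undecided sets. For preferred and semi-stable semantics, a finer analysis of pivots of degree three may lower the constants. It would also be interesting to remove the randomization and the exponential space, and to cover significance scores under complete semantics.
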